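# Estimating the misclassification probability of an arbitrary discriminant rule in high-dimensional normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the conditional misclassification probability of a discriminant rule can be estimated from its own training data. The rule may be built in any known way, for example by gene selection followed by ridge type linear discriminant analysis. No stability is assumed, and no observation is withheld from the rule. For $p$-variate normal populations whose common precision matrix has bandwidth $b$, we show that the minimax mean squared error for the worst rule, averaged over sample sizes between $N$ and $2N$, is of exact order $\min\{1,\sqrt{p(b+1)}/N\}$. In this averaged sense, every rule can be assessed consistently if and only if the number of parameters is $o(N^2)$. For the ridge type rule after any selection based on the sample means, $p=o(N^2)$ is the exact condition even for an unstructured covariance matrix with eigenvalues bounded above and below. At a single sample size $n$, with known covariance matrix, $p=o(n^{4/3})$ is sufficient for assessing every rule and $p=o(n^{3/2})$ is necessary.

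*Key words.* Discriminant analysis, error rate estimation, selection bias, high-dimensional data, minimax rate.

## §1. Introduction

A $p\times1$ vector $x$ is to be allocated to one of two populations $\Pi_i:N_p(\mu_i,\Sigma)$, $i=1,2$, where $\Sigma$ is positive definite. Independent training samples $x_{i1},\dots,x_{iN_i}$ are available. Put $d=\bar x_1-\bar x_2$, and let $S$ be the pooled covariance matrix, with $\nu=N_1+N_2-2$ degrees of freedom.

When $p$ is large, one usually selects a set $K$ of $k$ variables and applies a regularized rule to them. The ridge type linear discriminant analysis (RTLDA) of Hyodo (2009) allocates $x$ to $\Pi_2$ when

$$
d_K'(S_K+\lambda I)^{-1}\Big(x-\frac{\bar x_1+\bar x_2}{2}\Big)_K\le0,\qquad \lambda=\frac{\operatorname{tr}S_K}{\nu\sqrt k}.\tag{1.1}
$$

Hyodo derived an estimator of the error rate for a fixed set of variables. In his microarray example he applied it, together with leave-one-out cross validation, after $K$ had been chosen from the same data. Such a choice can bias an error estimate severely (Ambroise and McLachlan (2002)). This raises a general question. How large may $p$ be if the error rate is to be estimable however the rule was selected and tuned?

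Earlier results are of three kinds.

1. Particular rules have been analysed directly, as in Kubokawa, Hyodo and Srivastava (2013) and Zollanvari and Dougherty (2015).
2. Cross validation has been justified for stable rules. See Devroye and Wagner (1979) and, in high dimensions, Zou, Rahnama Rad and Maleki (2026).
3. Bounds that hold for all linear rules simultaneously, such as Scheffé's bound in Berk et al. (2013), protect against any selection. They are useful only when $p$ is small compared with the sample size.

On the negative side, Gastpar, Nachum, Shafer and Weinberger (2024) constructed rules and families of discrete distributions for which no estimator works. Their examples concern a fixed sample size below the square root of the Vapnik–Chervonenkis dimension.

We answer the question for the following models, where $0\le b\le p-1$ is known.

**M($b$):** $\mu_1,\mu_2,\Sigma$ are unknown, and $(\Sigma^{-1})_{ij}=0$ for $|i-j|>b$.

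The case $b=0$ is independence, $b=1$ contains the covariance matrices of Hyodo's simulations, and $b=p-1$ imposes no restriction. The number of parameters is of order $D=p(b+1)$. Estimating the populations in total variation requires $D=o(N)$ (Devroye, Mehrabian and Reddad (2020)). We show that estimating the error rate of every rule, on average over sample sizes of order $N$, requires exactly $D=o(N^2)$. To our knowledge, no guarantee covering all rules was known between these two orders.

Several ideas are borrowed.

- Testing each fitted rule on the next observation goes back to Dawid (1984) and Blum, Kalai and Langford (1999). It estimates the average error of a sequence of rules, whereas we estimate their individual errors.
- Our recursions and their potential arguments come from online learning (Widrow and Hoff (1960), Cesa-Bianchi, Long and Warmuth (1996), Kivinen and Warmuth (1997)).
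- Hardt and Rothblum (2010) and Dwork et al. (2015) used multiplicative updates to answer adaptive queries. There the analyst is denied access to the raw data, while our rule sees all of it.
- Elder (2016) used error-correcting codes to create posterior uncertainty, as we do in the lower bounds.

Section 2 constructs the estimator and Section 3 gives the lower bounds. Section 4 treats linear rules and RTLDA, and Section 5 concludes. The longer proofs are in the Appendix.

## §2. Estimation of the misclassification probability for an arbitrary rule

At *stage* $n$ the data consist of $x_{11},\dots,x_{1n}$ and a second sample whose size is a nondecreasing function of $n$. A *rule* is a sequence of regions $R_n\subset\mathbb R^p$, where $R_n$ depends measurably on the data of stage $n$. It allocates $x$ to $\Pi_2$ when $x\in R_n$. No relation between different stages is assumed.

Let $P_1$ be the distribution of $\Pi_1$. Our target is the conditional misclassification probability

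$$
e_n=P_1(R_n).
$$

Its mean is the expected probability of misclassification $e(2|1)$. The other type of error is treated by interchanging the populations.

An estimator $\hat e_n$ is a function of the data of stage $n$. It may depend on the rule, and in particular it may rerun the rule on part of the data. For integers $N,W\ge1$, its risk is

$$
\rho=\frac1W\sum_{n=N}^{N+W-1}E(\hat e_n-e_n)^2.\tag{2.1}
$$

By Markov's inequality, the mean squared error is at most $\sqrt\rho$ at all but a fraction $\sqrt\rho$ of these sample sizes. The exceptional sizes may depend on the populations.

### 2.1. The estimator

Let $Q_N$ be any estimate of $P_1$ computed at stage $N$, and fix $\eta>0$. For $n\ge N$ define

$$
\hat e_n=Q_n(R_n),\qquad g_n=1\{x_{1,n+1}\in R_n\}-\hat e_n,\qquad
\frac{dQ_{n+1}}{dQ_n}=\frac{\exp\{\eta g_n(1_{R_n}-\hat e_n)\}}{Z_n},\tag{2.2}
$$

where $Z_n$ is the normalizing constant. Thus $\hat e_n$ is a plug-in estimator whose fitted distribution has been corrected by the outcomes of the earlier rules. It uses only the data of stage $n$.

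Write $\mathrm{KL}$ for the Kullback–Leibler divergence. Since $|g_n|\le1$, Hoeffding's lemma gives $\log Z_n\le\eta^2/8$. Hence

$$
\mathrm{KL}(P_1\|Q_{n+1})\le \mathrm{KL}(P_1\|Q_n)-\eta g_n(e_n-\hat e_n)+\eta^2/8 .
$$

Given the data of stage $n$, the mean of $g_n$ is $e_n-\hat e_n$. Taking expectations and summing over $n$ gives

$$
\eta W\rho\le E\,\mathrm{KL}(P_1\|Q_N)+\eta^2W/8 .
$$

This proves the following theorem, in which normality is not needed.

**Theorem 1.** *Suppose that $E\,\mathrm{KL}(P_1\|Q_N)\le L$, where $L>0$, and take $\eta=\sqrt{8L/W}$. For every rule, the estimator (2.2) satisfies*

$$
\rho\le\sqrt{L/(2W)} .
$$

The initial estimate therefore need not be consistent. When $W=N$, its divergence may grow at any rate $o(N)$. The theorem even allows $R_n$ to be chosen with knowledge of $Q_n$, so the rule may be tuned by minimizing the estimated error.

If $\Sigma$ is known, then $Q_N=N_p(\bar x_1,\Sigma)$ has $L=p/(2N)$, and

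$$
\rho\le\frac12\sqrt{\frac{p}{NW}}.\tag{2.3}
$$

Under M($b$), let $Q_N$ be the normal distribution fitted by regressing each variable on a constant and on its (at most $b$) immediate predecessors. We use $x_{11},\dots,x_{1N}$ and the unbiased residual variances.

**Lemma 1.** *Under M($b$), if $N\ge2b+6$, then $E\,\mathrm{KL}(P_1\|Q_N)\le5D/N$.*

The proof is in A.2. If $N<2b+6$ and $W\le N$, then $\sqrt{D/(NW)}\ge(b+1)/N>1/6$, and the constant estimator $1/2$ has $\rho\le1/4$. Combining the two cases gives the next result.

**Corollary 1.** *Let $1\le W\le N$. For every rule there is an estimator such that $\rho\le2\sqrt{D/(NW)}$ for all populations in M($b$).*

No condition on the means or on the eigenvalues of $\Sigma$ is needed here.

### 2.2. A single sample size

When $\Sigma$ is known, the averaging can be removed at some cost. The reason is that the mean of $n$ observations has nearly the same distribution as the mean of $n+O(n/\sqrt p)$ observations. The same fact underlies the sample amplification of Axelrod, Garg, Sharan and Valiant (2020).

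Fix $n$, and condition on the second sample and on the residuals $x_{1j}-\bar x_1$. These are independent of $\bar x_1$. The region becomes a function $R(\bar x_1)$, and we put $e(y)=P_1(R(y))$.

Consider an auxiliary sample $\xi_1,\xi_2,\dots$ from $P_1$, with running means $\bar\xi_m$ and regions $R(\bar\xi_m)$. Apply (2.3) to it with $N=n$ and $W=\lfloor n/(2\sqrt p)\rfloor+1$. Let

$$
T_m(y)=E(\hat e_m\mid\bar\xi_m=y).
$$

This function is free of $\mu_1$, because the residuals $\xi_j-\bar\xi_m$ are independent of $\bar\xi_m$ and have a known distribution. By Jensen's inequality,

$$
\frac1W\sum_{m=n}^{n+W-1}E\{T_m(\bar\xi_m)-e(\bar\xi_m)\}^2\le\frac{p^{3/4}}{\sqrt2\,n}.
$$

The likelihood ratio of $N_p(\mu_1,\Sigma/n)$ to $N_p(\mu_1,\Sigma/m)$ has, under the latter, second moment

$$
\{1-(m-n)^2/n^2\}^{-p/2}\le\{1-1/(4p)\}^{-p/2}\le\sqrt{4/3}.
$$

Now set $\tilde e_n=W^{-1}\sum_mT_m(\bar x_1)$, which involves only the actual data. The Cauchy–Schwarz inequality yields the following.

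**Theorem 2.** *Let $\Sigma$ be known. For every rule, every $n$ and all $\mu_1,\mu_2$,*

$$
E|\tilde e_n-e_n|\le p^{3/8}/\sqrt n .
$$

## §3. Lower bounds

In this section $N_1=N_2=n$ at stage $n$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

**Theorem 3.** *Let $p,N\ge C$.*

(i) *Let $1\le W\le N$, and let $\Sigma=I$ be known. There is a way of selecting $K$ from $d$ and $n$ such that, for the rule (1.1), every estimator satisfies*

$$
\sup_{\mu_1,\mu_2}\rho\ \ge\ c\min\Big\{1,\ \sqrt{\frac p{NW}},\ \frac{p^{2/3}}N\Big\}.
$$

(ii) *Let $W=N$ and $0\le b\le p-1$. There is a rule, not necessarily linear, for which every estimator satisfies*

$$
\sup_{\mathrm M(b)}\rho\ \ge\ c\min\{1,\sqrt D/N\}.
$$

The proofs are in A.3 and A.4. The idea is to divide the parameters into blocks of size $r$, each carrying a word of a code. As the sample grows, each block passes through a short period in which one word has posterior probability near $1/2$. If the periods of about $r$ blocks are staggered, then at every stage some block is in this state with probability bounded below. The rule uses that block.

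Corollary 1 and Theorem 3(ii) together give our main conclusion.

**Corollary 2.** *For $p,N\ge C$, $W=N$ and $0\le b\le p-1$,*

$$
c\min\Big\{1,\frac{\sqrt{p(b+1)}}N\Big\}\ \le\ \sup_{\text{rules}}\ \inf_{\text{estimators}}\ \sup_{\mathrm M(b)}\ \rho\ \le\ 2\min\Big\{1,\frac{\sqrt{p(b+1)}}N\Big\}.
$$

*In particular, this quantity tends to zero if and only if $p(b+1)=o(N^2)$.*

For bounded $b$ the condition is $p=o(N^2)$. For unrestricted $\Sigma$ it is $p=o(N)$, so beyond that range either $\Sigma$ or the rule must be restricted.

Theorem 3(i) has two further consequences. First, the order of (2.3), truncated at one, is optimal for $Np^{-1/3}\le W\le N$. Second, for $W=1$ the lower bound is $c\min\{1,p^{2/3}/N\}$. Thus averaging over sample sizes cannot be dispensed with when $N^{3/2}\le p=o(N^2)$.

## §4. Application to RTLDA after gene selection

### 4.1. Linear rules

The estimator (2.2) requires integration with respect to $Q_n$, which may be expensive. For linear rules it is enough to correct the mean vector. Let

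$$
R_n=\{x:w_n'x\le t_n\},\qquad |w_n|=1,\qquad v_n=w_n'\Sigma w_n ,
$$

so that $e_n=\Phi\{(t_n-w_n'\mu_1)/\sqrt{v_n}\}$, where $\Phi$ is the standard normal distribution function.

Suppose that $p\le NW$, and put $\eta=\sqrt{p/(NW)}$. Let $m_N$ be the mean of $x_{11},\dots,x_{1N}$, and let $\hat v_n>0$ be an estimator of $v_n$. Define

$$
m_{n+1}=m_n+\eta\,w_nw_n'(x_{1,n+1}-m_n),\qquad
\hat e_n=\Phi\Big(\frac{t_n-w_n'm_n}{\sqrt{\hat v_n}}\Big).\tag{4.1}
$$

Each update of $m_n$ takes $O(p)$ operations. With $\Delta_n=w_n'(m_n-\mu_1)$, expanding the square gives

$$
E|m_{n+1}-\mu_1|^2=E|m_n-\mu_1|^2-(2\eta-\eta^2)E\Delta_n^2+\eta^2Ev_n .
$$

Since $\eta\le1$ and $E|m_N-\mu_1|^2=\operatorname{tr}\Sigma/N$, summation gives

$$
\frac1W\sum_nE\Delta_n^2\le\frac{\operatorname{tr}\Sigma}{\eta NW}+\eta\|\Sigma\|\le2\|\Sigma\|\sqrt{\frac p{NW}},\tag{4.2}
$$

where $\|\cdot\|$ is the operator norm. This bound uses neither normality nor any structure of $\Sigma$.

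For $s>0$ we have $\sup_u|\Phi(u)-\Phi(u/\sqrt s)|\le\min\{1/2,|\log s|/8\}\le\min\{1,|s-1|\}$. Therefore

$$
|\hat e_n-e_n|\le|\Delta_n|/\sqrt{2\pi v_n}+\min\{1,|\hat v_n/v_n-1|\}.
$$

Together with (4.2), this proves the next theorem.

**Theorem 4.** *Let $p\le NW$, and let $\kappa$ be the condition number of $\Sigma$. For every linear rule, the estimator (4.1) satisfies*

$$
\rho\le\kappa\sqrt{\frac p{NW}}+\frac2W\sum_{n=N}^{N+W-1}E\min\{1,(\hat v_n/v_n-1)^2\}.
$$

### 4.2. The ridge type rule

We return to (1.1), with $K$ nonempty, and consider the following assumptions.

- **A1:** $N\to\infty$, $W=N$, and the eigenvalues of $\Sigma$ lie in a fixed, known, compact subinterval of $(0,\infty)$.
- **A2:** $K$ is an arbitrary function of $\bar x_1$, $\bar x_2$ and $n$.
- **A3:** $K$ is an arbitrary function of the data, and each row of $\Sigma$ has at most $s$ nonzero entries, where $s^2\log N=o(N)$.

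Assumption A2 places no structure on $\Sigma$. Assumption A3 allows the ratio of between-group to within-group sums of squares used by Hyodo, as well as stepwise and cross-validated searches.

**Lemma 2.** *Assume A1, $p\le N^2$, and either A2 or A3. For the rule (1.1) there is an estimator $\hat v_n$ with $\hat v_n/v_n\to1$ in probability, uniformly in $N\le n<2N$, in the parameters and in the selection method.*

The estimators and the proof are in A.5. Theorem 4, Lemma 2 and Theorem 3(i) give the following.

**Theorem 5.** *Assume A1 and either A2 or A3. If $p=o(N^2)$, then for RTLDA on the selected variables the estimator (4.1) has $\rho\to0$, uniformly in the parameters and in the selection method. If $p/N^2$ does not tend to zero and the two sample sizes are equal, there is a selection method satisfying A2 for which no estimator has $\rho\to0$ uniformly in the means, even when $\Sigma=I$ is known.*

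If the sample size is of order $p^\delta$, the boundary is $\delta=1/2$. In the range $\delta<1/2$ studied by Hyodo, a valid correction for selection must therefore use special properties of the selection method or of the means.

## §5. Conclusion

For normal populations with a banded precision matrix, the error rate of every rule can be estimated at most sample sizes once the sample is large compared with the square root of the number of parameters. Below that order, some rule defeats every estimator. The same boundary governs RTLDA after selection under the assumptions of Theorem 5.

Two questions are left open. At a single sample size with known $\Sigma$, we have only located the critical dimension between $n^{4/3}$ and $n^{3/2}$. Also, Theorem 5 does not cover selection that uses the sample variances when $\Sigma$ is unstructured.

## Appendix

### A.1. Preliminary results

We use the following known facts.

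**Lemma A.1.**

(i) (Varshamov (1957).) *For all large $r$ there is a subgroup $\mathcal C$ of $\{-1,1\}^r$, under coordinatewise multiplication, with $|\mathcal C|\ge e^{r/8}$, whose distinct elements differ in at least $r/4$ coordinates.*

(ii) (Davidson and Szarek (2001).) *For $q\le m$, all singular values of an $m\times q$ standard normal matrix lie within $\sqrt q+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.*

(iii) (Gaussian concentration.) *An $\ell$-Lipschitz function of a standard normal vector differs from its median by more than $2\ell$ with probability at most $2\Phi(-2)<0.05$.*

(iv) (Hypercontractivity.) *A quadratic polynomial $T$ in a standard normal vector satisfies $\|T\|_4\le3\|T\|_2$.*

Let $\theta$ be uniform on $\mathcal C$, and let $z\sim N_r(0,I)$ be independent of it. Suppose that we observe

$$
Y=aA\theta+z,
$$

where the amplitude $a>0$ and the $r\times r$ matrix $A$ are known. Call $Y$ *ambiguous* if the most probable word $\hat\theta$ has posterior probability in $(1/2,2/3]$. Let $\psi(a)$ be the probability that $Y$ is ambiguous.

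**Lemma A.2.** *Let $r$ be sufficiently large.*

(i) *If the singular values of $A$ lie in $[1/2,2]$, then $\int_{1/100}^{11}\psi(a)\,da\ge1/(600r)$.*

(ii) *If $A=I$, there is $\bar a\in[1/100,10]$ such that $\int_J\psi(a)\,da\ge1/(600r)$, where $J=[\bar a-5r^{-1/2},\bar a+5r^{-1/2}]$.*

*Proof.* Fix $\theta$ and $z$. The posterior probability of the true word is $1/\{1+H(a,z)\}$, where

$$
H(a,z)=\sum_v\exp\{a(z'v-a|v|^2/2)\}
$$

and $v$ ranges over $A(\tilde\theta-\theta)$ for $\tilde\theta\in\mathcal C\setminus\{\theta\}$. These vectors satisfy $\sqrt r/2\le|v|\le4\sqrt r$.

We have $H(0,z)>1$, and $H(a,z)\to0$ as $a\to\infty$. If $H(a,z)\le1$, then every exponent is nonpositive, so every term is strictly decreasing from $a$ onwards. Hence there is a unique $a^*(z)$ with $H(a^*,z)=1$.

Suppose that $|z|\le2\sqrt r$, an event of probability at least $3/4$. Then $|z'v|\le\min\{8r,4|v|^2\}$. Consequently

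$$
H(1/100,z)\ge(e^{r/8}-1)e^{-0.081r}>1,\qquad H(10,z)\le2^re^{-5r/2}<1,
$$

so $a^*\in[1/100,10]$. For $a\le11$ we also have $|\partial_a\log H|\le8r+16ar\le200r$. Thus $H\in[1/2,1)$, and $Y$ is ambiguous, whenever

$$
a^*<a\le a^*+1/(300r).\tag{A.1}
$$

Fubini's theorem proves (i).

Now let $A=I$, so that $|v|\ge\sqrt r$. Given $z$ and $\tilde z$, put $a=a^*(z)$ and $\tilde a=a+2|z-\tilde z|/\sqrt r$. For every $v$,

$$
\tilde z'v-\tilde a|v|^2/2\le z'v-a|v|^2/2\le0 .
$$

Since $\tilde a\ge a$, it follows that $H(\tilde a,\tilde z)\le1$. So $a^*$ is $2r^{-1/2}$-Lipschitz.

Because $\mathcal C$ is a group, the distribution of $a^*$ does not depend on $\theta$. Let $\bar a$ be its median, which lies in $[1/100,10]$. By Lemma A.1(iii), with probability at least $1/2$ we have both $|z|\le2\sqrt r$ and $|a^*-\bar a|\le4r^{-1/2}$. The interval (A.1) then lies in $J$, which proves (ii). ∎

### A.2. Proof of Lemma 1

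Under M($b$), the conditional distribution of variable $j$ given the earlier ones depends only on the last $q=\min(b,j-1)$ of them. The divergence is therefore a sum of $p$ conditional divergences.

Consider one term, with true residual variance $\sigma^2$ and estimate $\hat\sigma^2$. By the formula for the mean of an inverse Wishart matrix, the mean squared error in predicting a new observation is

$$
\sigma^2\Big(1+\frac1N\Big)\frac{N-2}{N-q-2}\le\sigma^2\Big(1+\frac{q+1}{N-q-2}\Big).
$$

The ratio $\hat\sigma^2/\sigma^2$ is distributed as $\chi^2_{N-q-1}/(N-q-1)$, independently of the regressors and the fitted coefficients. Its logarithm has nonpositive mean. Since $N-q-3\ge N/2$, the expected term is at most

$$
\frac12\Big\{\Big(1+\frac{q+1}{N-q-2}\Big)\Big(1+\frac2{N-q-3}\Big)-1\Big\}\le\frac{5(b+1)}N .
$$

Summing over the $p$ variables completes the proof. ∎

### A.3. Proof of Theorem 3(i)

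The maximum risk is at least the Bayes risk for any prior. The Bayes risk is the expected posterior variance of $e_n$, averaged over $n$.

In this proof and the next, both the rule and the prior depend on known amplitudes $a_l$. We draw these at random and bound the mean of the Bayes risk from below. Some fixed choice of amplitudes then satisfies the same bound.

**The prior.** Let $\varepsilon$ be a small absolute constant, and put

$$
\omega=W/N,\qquad r=\big\lfloor\varepsilon\min\{N,\sqrt{p/\omega},p^{2/3}\}\big\rfloor,\qquad h=\max\{\omega,r^{-1/2}\}.
$$

Since $p,N\ge C$, we may assume that $r$ is large. Since $2r^2h\le p$, we can form $\lceil rh\rceil$ disjoint blocks of $r$ variables.

Set $\mu_1=-\mu_2=\delta/2$. On block $l$ let $\delta=a_l\sqrt{2/N}\,\theta_l$, and outside the blocks let $\delta=0$. The $\theta_l$ are uniform on $\mathcal C$, the $a_l$ are uniform on $[\bar a-20h,\bar a+20h]\cap(0,\infty)$, and all are independent.

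At stage $n$ the posterior depends only on $d$, and it factorizes over the blocks. The part of $\sqrt{n/2}\,d$ in block $l$ is

$$
Y_l=a_l\sqrt{n/N}\,\theta_l+z_l .
$$

Since $1\le\sqrt{n/N}\le1+\omega/2$, the amplitude $a_l\sqrt{n/N}$ has density at least $1/(60h)$ on $J$.

Call a block *good* if the following four conditions hold:

1. its amplitude lies in $J$;
2. $Y_l$ is ambiguous;
3. $|Y_l|\le13\sqrt r$;
4. at most $r/8$ coordinates of $Y_l$ are smaller than $1/20$ in absolute value.

For an amplitude in $J$, conditions 3 and 4 fail with probability at most $2e^{-cr}$. For condition 4 this follows from Hoeffding's inequality, because each coordinate is that small with probability below $0.04$. By Lemma A.2(ii), a block is good with probability at least $c/(rh)$. By independence, at each stage some block is good with probability at least $c$.

**The selection.** If no block is good, take $K=\{1\}$. Otherwise take the first good block, with observation $Y$ and most probable word $\hat\theta$, and select from it

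$$
K=\{j:\hat\theta_jY_j>0\}.
$$

Let $u$ equal $Y$ on $K$ and zero elsewhere. For any word $\theta\ne\hat\theta$, let $G$ be the set of coordinates where the two words differ. Since $Y'(\hat\theta-\theta)\ge0$, at least half of $\sum_{j\in G}|Y_j|$ comes from $G\cap K$. Hence

$$
u'(\hat\theta-\theta)=2\sum_{j\in G\cap K}|Y_j|\ge\sum_{j\in G}|Y_j|\ge\frac r{160}.\tag{A.2}
$$

In particular, $K$ is nonempty.

**The posterior variance.** Let $w$ be the unit normal vector of (1.1), and let $\bar x=(\bar x_1+\bar x_2)/2$. The statistics $d$, $S$ and $\bar x$ are independent, and $|K|\le\varepsilon N$. By Lemma A.1(ii) and Chebyshev's inequality, given $d$ we have

$$
\|S_K-I\|\le C\sqrt\varepsilon,\qquad|w'\bar x|\le1
$$

with probability at least $1/2$.

On this event $\|(1+\lambda)(S_K+\lambda I)^{-1}-I\|\le C\sqrt\varepsilon$, so $w$ is within $C\sqrt\varepsilon$ of $u/|u|$. Recall that $|u|\le13\sqrt r$ and $|\hat\theta-\theta|\le2\sqrt r$. For small $\varepsilon$, (A.2) therefore gives

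$$
w'(\hat\theta-\theta)\ge c\sqrt r\qquad\text{for all }\theta\in\mathcal C\setminus\{\hat\theta\}.
$$

The error probability is

$$
e_n=\Phi\big(w'\bar x-a_lw'\theta_l/\sqrt{2N}\big).
$$

In a good block $c\le a_l\le11$, so the argument of $\Phi$ lies in $[-2,2]$. It follows that the value of $e_n$ at $\theta_l=\hat\theta$ is smaller, by at least $c\sqrt{r/N}$, than its value at every other word. These two cases have posterior probabilities at least $1/2$ and $1/3$. The posterior variance is thus at least $cr/N$.

This happens with probability at least $c$ at each stage. The definition of $r$ gives the stated bound. ∎

### A.4. Proof of Theorem 3(ii)

The case $b=0$ follows from (i). Let $b\ge1$, and put

$$
r_*=\varepsilon\min\{N,\sqrt D\},\quad q=\min\{\lfloor(b+1)/2\rfloor,\lfloor r_*\rfloor\},\quad m=\lfloor r_*/q\rfloor,\quad r=mq .
$$

Then $r_*/2\le r\le r_*$. Also $mr\le p/4$ for small $\varepsilon$. Indeed, either $q\ge(b+1)/3$ and $mr\le3\varepsilon^2p$, or $m=1$ and $r\le\varepsilon p$.

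**The prior.** Take $\mu_1=0$ and any fixed known $\mu_2$. After subtracting $\mu_2$ from the second sample, stage $n$ provides $2n$ observations from $N_p(0,\Sigma)$.

Form consecutive groups of $2q$ variables, each consisting of $q$ *base* variables and $q$ *responses*. There are at least $p/4$ responses. From them choose $r$ disjoint blocks of $m$ responses.

Give block $l$ a word $\theta_l$, uniform on $\mathcal C$, and an amplitude $a_l$, uniform on $[1/100,11]$, all independent. Split $\theta_l$ into $m$ vectors $\theta_{lj}\in\{-1,1\}^q$, one for each response $j$ in the block. Writing $x_j$ for the $j$th coordinate of an observation, set

$$
x_j=a_l\,\theta_{lj}'x_{B(j)}/\sqrt{2N}+\epsilon_j,
$$

where $B(j)$ is the set of base variables in the group of $j$. The $\epsilon_j$ and all remaining variables are independent standard normal. Then $\Sigma$ is block diagonal with blocks of size at most $2q\le b+1$, so M($b$) holds.

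**An ambiguous block.** Let $X$ be the $2n\times q$ matrix of base variables of a group, and let $y$ be the observed vector of a response $j$ in that group. Given $X$, a sufficient statistic for $\theta_{lj}$ is

$$
(X'X)^{-1/2}X'y\sim N_q\big(a_l\{X'X/(2N)\}^{1/2}\theta_{lj},\,I\big).
$$

Given the base variables, the blocks are therefore independent experiments $Y_l=a_lA_l\theta_l+z_l$.

At most $N^2$ groups are used, and $q\le\varepsilon N$. By Lemma A.1(ii), all $A_l$ have singular values in $[1/2,2]$ with probability at least $1-2N^2e^{-N/8}$. In that case each block is ambiguous with probability at least $c/r$, by Lemma A.2(i). Hence some block is ambiguous with probability at least $c$.

**The rule.** If no block is ambiguous, let $R_n$ be empty. Otherwise take the first ambiguous block, with amplitude $a$ and most probable word $\hat\theta$. Put $\tau=a^2r/(2N)$, which is at most $1/4$ for small $\varepsilon$.

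Let $L_\theta$ be the joint density, under the word $\theta$, of the responses of this block and their base variables, relative to the standard normal distribution. Let $\bar L$ be the posterior mean of $L_\theta$ given $\theta\ne\hat\theta$. Define

$$
f=L_{\hat\theta}-\bar L,\qquad R_n=\{x:f(x)>0\}.
$$

In what follows, $E_0$ and the norms refer to the standard normal distribution. Integrating out the responses gives $E_0L_\theta^2=E_0e^U$, where $U$ is a nonnegative quadratic form of trace $\tau$ in the base variables. Hence

$$
E_0L_\theta^2\le(1-2\tau)^{-1/2}\le1+2\tau,\qquad \|f\|_2\le3\sqrt\tau .
$$

Consider $T=r^{-1/2}\sum_jx_j\,\hat\theta_j'x_{B(j)}$, where the sum is over the responses of the block. We have $\|T\|_2=1$ and $E_0(L_\theta T)=a\,\hat\theta'\theta/\sqrt{2Nr}$. Since $\hat\theta'(\hat\theta-\theta)\ge r/2$ for $\theta\ne\hat\theta$, Hölder's inequality and Lemma A.1(iv) give

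$$
\frac{\sqrt\tau}2\le E_0(fT)\le\|T\|_4\|f\|_{4/3}\le3\|f\|_1^{1/2}\|f\|_2^{1/2}.
$$

Thus $\|f\|_1\ge\sqrt\tau/108$.

The posterior means of $e_n$ given $\theta=\hat\theta$ and given $\theta\ne\hat\theta$ differ by $\|f\|_1/2$. Both cases have posterior probability at least $1/3$. The posterior variance is therefore at least $c\tau\ge cr/N$, which completes the proof. ∎

### A.5. Proof of Lemma 2

Constants here may depend on the interval in A1. All statements in probability are uniform in the sense of the lemma.

**Under A2.** By Helmert's transformation, $\nu S=\sum_{i=1}^\nu z_iz_i'$, where the $z_i$ are observable, independent $N_p(0,\Sigma)$ vectors that are independent of the sample means. Condition on the means, and restrict all vectors and matrices to $K$.

Put $V=\nu S$ and $\alpha=\operatorname{tr}S/\sqrt k$. The direction of (1.1) is $u=(V+\alpha I)^{-1}d$. Let $m=\lfloor\nu^{1/4}\rfloor$, and let $Z$ have the last $m$ vectors $z_i'$ as its rows. Define

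$$
\tilde V=V-Z'Z,\quad\tilde\alpha=\frac{\operatorname{tr}\tilde V}{(\nu-m)\sqrt k},\quad\tilde u=(\tilde V+\tilde\alpha I)^{-1}d,\quad\hat v_n=\frac{|Z\tilde u|^2}{m|\tilde u|^2}.
$$

Since $Z$ is independent of $\tilde u$, we have $|Z\tilde u|^2/\tilde u'\Sigma\tilde u\sim\chi_m^2$. It therefore suffices to prove that $|u-\tilde u|/|\tilde u|\to0$ in probability.

The ratio $\operatorname{tr}S/\operatorname{tr}\Sigma$ has mean one and variance at most $2/\nu$, and similarly for $\tilde V$. So $\tilde\alpha/\alpha\to1$ in probability.

Let $\gamma$ be the smallest eigenvalue of $V+\alpha I$. With probability tending to one, $\gamma\ge c\sqrt\nu$. This follows from Lemma A.1(ii) when $k\le\nu/4$, and from $\alpha\ge c\sqrt k$ otherwise.

Finally, $(V+\alpha I)(\tilde u-u)=Z'Z\tilde u+(\alpha-\tilde\alpha)\tilde u$ and $Z'Z\le V+\alpha I$. Hence

$$
\frac{|u-\tilde u|}{|\tilde u|}\le\frac{|Z\tilde u|}{\sqrt\gamma\,|\tilde u|}+\frac{|\alpha-\tilde\alpha|}\alpha=O_P(\nu^{-1/8}).
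$$

**Under A3.** We use the thresholding estimator of Bickel and Levina (2008). Since $p\le N^2$, Bernstein's inequality shows that, with probability tending to one, every entry of $S-\Sigma$ is at most $t=C\sqrt{(\log N)/N}$ in absolute value.

Obtain $\hat\Sigma$ from $S$ by replacing the entries of absolute value at most $t$ by zero. On the above event, the zero entries of $\Sigma$ are estimated exactly and the others with error at most $2t$. Thus $\|\hat\Sigma-\Sigma\|\le2st\to0$. Take $\hat v_n=w_n'\hat\Sigma w_n$ if this is positive, and $\hat v_n=1$ otherwise. ∎
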